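# Sparse Sensing for Known-Signal Detection in Ill-Conditioned Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing $K$ of $M$ sensors to detect a known signal in correlated Gaussian noise. Existing general guarantees deteriorate with the conditioning of the noise covariance. We replace the condition number by a parameter $\omega$, the spectral distance from the precision matrix to the walk-summable matrices. It never exceeds the condition number, and it equals one for all attractive, tree-structured and diagonally dominant Markov fields, however ill conditioned. For every signal and every positive definite covariance, a deterministic polynomial-time algorithm selects at most $(2\omega+6)K+6$ sensors whose error probabilities are no larger than those of the best $K$ sensors. Under the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, the coefficient of $K$ cannot be smaller than $2\omega$. With only $K$ sensors, $K$ even, greedy selection of pairs attains a fraction $1-e^{-1/(2\omega)}$ of the optimal signal-to-noise ratio. For a walk-summable field on a planar graph, local search attains a fraction $1-\epsilon$ with $K$ sensors, in polynomial time for each fixed $\epsilon$.

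## I. Introduction

A sensor network with a limited budget must decide which measurements to acquire. When the noise is independent, sensors can be ranked one at a time. Correlation changes this. Two sensors that are nearly useless separately can be decisive together, because their difference cancels a common disturbance. Such groups arise when the noise covariance is badly conditioned, which is the usual situation in a dense network.

Coutino, Chepuri and Leus [1] asked whether greedy methods can design near-optimal samplers for Gaussian detection with correlated observations. For a known signal, they bounded the failure of submodularity of the signal-to-noise ratio (SNR) in terms of the condition number. For badly conditioned noise they proposed a submodular surrogate. Its guarantee concerns the surrogate, and the SNR of the selected set can be arbitrarily far from optimal (Section IV-E).

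This paper gives guarantees for the SNR itself in that regime. The useful structural property is that the precision matrix is a sum of positive semidefinite terms involving two sensors each, or is spectrally close to such a sum. No assumption is made on the signal.

### A. Prior Art

Convex relaxations for this problem are developed in [2]. Maximizing the SNR is equivalent to best subset selection in least squares, which is NP-hard [3]. Das and Kempe [4] bounded the performance of greedy selection through the submodularity ratio and the smallest sparse eigenvalue. If $\kappa$ is a restricted condition number, then $O(\kappa K)$ variables suffice to match the best $K$ to arbitrary accuracy [5], [6]. Lin, Mirrokni and Woodruff [7] recently showed, under a Small-Set Expansion Hypothesis, that the exponent of $\kappa$ cannot be lowered. A single pair of highly correlated sensors makes all of these upper bounds arbitrarily weak.

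Other results exploit structure. Das and Kempe [8] treat special covariance patterns, including trees and bands. The prediction error in a Gaussian free field is supermodular [9], and attractive and walk-summable models can be learned greedily without condition number bounds [10]. In [9] and [10] the quantities to be predicted are variables of the field itself, which in our setting restricts the signal. Preconditioning and feature augmentation handle ill-conditioned regression when the dependency graph has small treewidth or the spectrum has few outliers [11], [12]. We know of no published constant-factor guarantee for an arbitrary signal, even in attractive noise.

### B. Overview and Main Contributions

The parameter $\omega\ge1$ is defined in Section III. The contributions are as follows.

- For every covariance, we match or exceed the SNR of the best $K$ sensors with at most $(2\omega+6)K+6$ sensors (Theorem 2). For walk-summable noise, $8K+4$ sensors suffice on any graph and at any condition number.
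- Under the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, no coefficient below $2\omega$ is possible (Theorem 3). This determines the optimal coefficient within an additive constant of six.
- At an even budget $K$, greedy selection of pairs has ratio $1-e^{-1/(2\omega)}$ (Theorem 1). The same hardness assumptions exclude every ratio above $1/(2\omega)$.
- For walk-summable fields on planar graphs, with arbitrary weights and unobserved nodes, local search is a polynomial-time approximation scheme (Theorem 4).

The main algorithm adds weak, noisy observations of pairs greedily, while slowly forgetting earlier ones. Its analysis borrows the log-determinant of sparse Bayesian learning [17], and its rounding uses volume sampling [18], [19]. The lower bound adapts the reduction in [7]. The planar result combines the separator analysis of local search [23], [24] with a noncrossing decomposition of electrical flows.

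### C. Outline and Notation

Section II states the problem and Section III introduces $\omega$. Sections IV and V treat general and planar dependence, respectively. Section VI concludes, and the appendices contain the proofs.

We write $x_{\mathcal A}$ for a subvector, $X_{\mathcal A}$ for a principal submatrix, and $X_{\mathcal A}^{-1}$ for the inverse of that submatrix. The indicator vector of $\mathcal A$ is $\mathbf 1_{\mathcal A}$, and $\|f\|_\Sigma^2=f^T\Sigma f$. A vector is *two-tap* if it has at most two nonzero entries. Running times refer to rational input.

## II. Problem Statement

The $M\ge2$ candidate measurements follow
$$\mathcal H_0:\ x\sim\mathcal N(0,\Sigma),\qquad \mathcal H_1:\ x\sim\mathcal N(\theta,\Sigma),$$
where $\theta\ne0$ and $\Sigma\succ0$ are known. Let $Q=\Sigma^{-1}$. The SNR of a sensor set is
$$s(\mathcal A)=\theta_{\mathcal A}^T\Sigma_{\mathcal A}^{-1}\theta_{\mathcal A}.$$
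Testing with $x_{\mathcal A}$ is equivalent to testing $\mathcal N(0,1)$ against $\mathcal N(\sqrt{s(\mathcal A)},1)$. A set with larger SNR therefore has no larger Bayesian error at any prior, and no larger miss probability at any false alarm level.

Following [1], we consider the cardinality constrained and performance constrained problems
$$\textbf{P-CC}:\ \ s_K^\star=\max_{|\mathcal A|\le K}s(\mathcal A),\qquad\qquad \textbf{P-DC}:\ \ \min\{|\mathcal A|: s(\mathcal A)\ge\lambda\}.$$
With $F(f)=2\theta^Tf-\|f\|_\Sigma^2$, we have the standard formulas
$$s(\mathcal A)=\max_{\operatorname{supp}f\subseteq\mathcal A}F(f)=\min_{g_{\mathcal A}=\theta_{\mathcal A}}g^TQg.\tag{1}$$
The maximizer is the *matched filter* of $\mathcal A$.

## III. Preliminaries

### A. Walk-Summable Noise

**Definition 1.** A matrix is *pairwise* if it is a finite sum $\sum_e a_ea_e^T$ with two-tap vectors $a_e$. Define
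$$\omega=\omega(\Sigma)=\min\{w:\ Q\preceq P\preceq wQ\ \text{ for some pairwise }P\}.\tag{2}$$
We call the noise *walk-summable* if $\omega=1$.

Pairwise matrices are also said to have factor width at most two. They are exactly the symmetric matrices with nonnegative diagonal that become weakly diagonally dominant after a positive diagonal congruence [14]. Our terminology is thus that of [13], with the boundary case included. Spectral approximation by diagonally dominant matrices is familiar from preconditioning [15].

Taking $P$ proportional to the identity shows that $\omega$ is at most the condition number of $\Sigma$. Moreover, $\omega=1$ whenever $Q$ is diagonally dominant, has a forest as its graph, or has nonpositive off-diagonal entries (the attractive case) [13]. The last class contains the positively equicorrelated model tested in [1]. Although (2) is a semidefinite program, none of our algorithms needs to solve it.

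### B. An Inequality for Pairs

For $C\succ0$ and a vector $r$, let
$$\gamma(C,r)=\max_{|\mathcal S|\le2}r_{\mathcal S}^TC_{\mathcal S}^{-1}r_{\mathcal S}=\max_{a\ne0\text{ two-tap}}\frac{(a^Tr)^2}{a^TCa}.$$

**Lemma 1.** If $P\succ0$ is pairwise and $P\preceq\tau C^{-1}$, then for every set $\mathcal O$,
$$\min_{\xi_{\mathcal O}=r_{\mathcal O}}\xi^TP\xi\le\tau\,|\mathcal O|\,\gamma(C,r).$$

*Proof.* See Appendix A.

The argument combines the star-mesh transformation with the trace identity behind Foster's theorem on effective resistances [16].

## IV. Observations with an Arbitrary Covariance

### A. Approximate Submodularity over Pairs

**Theorem 1.** For all sensor sets $\mathcal A$ and $\mathcal O$,
$$s(\mathcal A\cup\mathcal O)-s(\mathcal A)\le\omega\,|\mathcal O|\max_{|\mathcal S|\le2}\big[s(\mathcal A\cup\mathcal S)-s(\mathcal A)\big].\tag{3}$$
Consequently, starting from the empty set and adding the best pair $j$ times gives SNR at least $(1-e^{-j/(\omega K)})s_K^\star$.

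*Proof.* See Appendix A.

For walk-summable noise and even $K$, this is more than $39\%$ of the optimum with $K$ sensors. However, the number of sensors in this bound grows without limit as the target approaches $s_K^\star$. We next remove that dependence.

### B. A Relaxation by Noisy Two-Tap Filters

Let $Z$ have two-tap columns and put $L=ZZ^T$. Suppose that we observe $Z^Tx$ in additional standard white noise. Define
$$C=(Q+L)^{-1},\qquad r=CQ\theta,\qquad h=\theta-r.\tag{4}$$
By the matrix inversion lemma, the SNR of this experiment is
$$\bar s(L)=\theta^T(Q-QCQ)\theta=\min_g\big[g^TQg+(\theta-g)^TL(\theta-g)\big].\tag{5}$$
The minimizer is $h$, so $Qh=Lr$ and $\bar s(L)=h^TQh+r^TLr$. We measure the size of the experiment by its *effective dimension* $d(L)=\operatorname{tr}(LC)$.

**Proposition 1 (Upper bound).** For every pairwise $L$, every $K$ and every $\tau\ge\omega$,
$$s_K^\star\le\bar s(L)-\Big(1-\frac1\tau\Big)r^TLr+\tau K\gamma(C,r).\tag{6}$$

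**Proposition 2 (Lossless rounding).** Let $k$ be an integer with $d(L)\le k-1$. In deterministic polynomial time one can find at most $k$ columns of $Z$ such that the union $\mathcal A$ of their supports satisfies $s(\mathcal A)\ge\bar s(L)$.

*Proofs.* See Appendix B.

### C. Greedy Selection with Forgetting

The quantity $r^TLr$ in (6) is the rate at which SNR is lost when $L$ is scaled down. The quantity $\gamma(C,r)$ is the rate at which it is gained from the best new filter. Thus (6) says that a sufficiently large greedy step outweighs the forgetting as long as the SNR is below $s_K^\star$. The forgetting, in turn, bounds the effective dimension on average.

> **Algorithm 1: Greedy selection with forgetting**
>
> **Input:** $\Sigma$, $\theta$, an integer $N\ge1$, and $\epsilon\in(0,1)$.
>
> Set $\beta=\frac1{6(N+1)^2}$, $\alpha=\beta(N+\frac13)$, $T=\lceil\beta^{-1}\log(1/\epsilon)\rceil$, and $L_0=0$.
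>
> For $t=1,2,\dots$:
>
> 1. Put $L=(1-\beta)L_{t-1}$ and compute $C,r$ from (4).
> 2. Find a pair $\mathcal S$ attaining $\gamma(C,r)$.
> 3. Take $z$ supported on $\mathcal S$, with $z_{\mathcal S}\propto C_{\mathcal S}^{-1}r_{\mathcal S}$ and $z^TCz=\alpha$.
> 4. Put $L_t=L+zz^T$. Stop if $t\ge T$ and $d(L_t)\le N+1$.
>
> **Output:** the set obtained from $L_t$ by Proposition 2 with $k=N+2$.

**Theorem 2.** Algorithm 1 stops within $2(N+1)T$ iterations. It returns a set $\mathcal A$ of at most $2N+4$ sensors such that
$$s(\mathcal A)\ge(1-\epsilon)s_K^\star\qquad\text{for every }K\le\frac N{\omega+3}.$$
It can be implemented in time polynomial in the input length, $N$ and $\log(1/\epsilon)$. For rational input, a suitable $\epsilon$ gives $s(\mathcal A)\ge s_K^\star$ in time polynomial in the input length and $N$.

*Proof.* See Appendix C.

Taking $N=\lceil(\omega+3)K\rceil$ gives the bound in the abstract. For P-DC, run the exact version with $N=1,2,\dots$ until the target is met. If $K$ sensors can meet the target, the output meets it with at most $(2\omega+6)K+6$ sensors. The same statements hold for least squares with a full-column-rank design and Gram matrix $\Sigma$, since the optimal squared residual on $\mathcal A$ is a constant minus $s(\mathcal A)$.

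### D. Limits of Efficient Selection

Represent a weighted regular graph on $M$ vertices by a symmetric, entrywise nonnegative matrix $W$ with $W\mathbf 1=\mathbf 1$. The *Small-Set Expansion Hypothesis* [21] states that for every $\eta>0$ there is $\delta>0$ such that, with $K=\delta M$, it is NP-hard to distinguish the following cases.

- **Yes:** some set $\mathcal S$ of size $K$ has $\mathbf 1_{\mathcal S}^TW\mathbf 1_{\mathcal S}\ge(1-\eta)K$.
- **No:** every set $\mathcal S$ of size $K$ has $\mathbf 1_{\mathcal S}^TW\mathbf 1_{\mathcal S}\le\eta K$.

**Theorem 3.** Assume this hypothesis and $\mathrm P\ne\mathrm{NP}$. Fix a rational $w\ge1$ and constants $t>0$ and $c>t/(2w)$. No polynomial-time algorithm returns, on every instance with $\omega\le w$, at most $tK$ sensors with SNR at least $c\,s_K^\star$.

*Proof.* See Appendix D.

The cases $c=1$ and $t=1$ show that Theorems 2 and 1, respectively, have the optimal leading constant as $\omega$ grows.

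### E. Why Are Pairs Needed?

Let sensors 1 and 2 have unit variance, correlation $\rho\in(0,1)$, and means $\frac12$ and $-\frac12$ under $\mathcal H_1$. Let each remaining sensor be independent of all others, with unit variance and unit mean. Then $\omega=1$ and
$$s(\{1,2\})=\frac1{2(1-\rho)}.$$
For any budget $n\le M-2$, greedy selection of single sensors takes only independent sensors and obtains SNR $n$. At fixed cardinality, the surrogate of [1] is an increasing function of $\det(\Sigma_{\mathcal A})s(\mathcal A)$, so its greedy maximization makes the same choices. As $\rho\to1$, both methods obtain a vanishing fraction of $s_2^\star$, despite their larger budget.

## V. Observations with Planar Dependence

Call the noise *planar walk-summable* if $\Sigma$ is a principal submatrix of $P^{-1}$, where $P\succ0$ is pairwise and the graph of its nonzero off-diagonal entries is planar. The field may have any number of unobserved nodes. Independent sensor noise is included by attaching a leaf to each observed node. Examples are proper, diagonally dominant nearest-neighbor autoregressions on grids and triangulations, with arbitrary spatially varying weights.

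In this model, every filter splits into small, almost disjoint parts without any increase in total noise power.

**Lemma 2.** For $\delta\in(0,1)$ there is $b_0=O(\delta^{-2})$ with the following property. Let the noise be planar walk-summable, and let $u$ be supported on a sensor set $\mathcal T$. Then there are nonempty sets $\mathcal T_k$ with union $\mathcal T$, and vectors $v_k$ supported on $\mathcal T_k$, such that
$$u=\sum_kv_k,\qquad |\mathcal T_k|\le b_0,\qquad \sum_k|\mathcal T_k|\le(1+\delta)|\mathcal T|.$$
Moreover, for every family of disjoint groups $\mathcal G$ of indices, the sums $v_{\mathcal G}=\sum_{k\in\mathcal G}v_k$ satisfy
$$\sum_{\mathcal G}\|v_{\mathcal G}\|_\Sigma^2\le\|u\|_\Sigma^2.\tag{7}$$

A *best $b$-exchange* replaces a set of $K$ sensors by the set of largest SNR obtainable by exchanging at most $b$ of them.

**Theorem 4.** For $\epsilon\in(0,1)$ there is $b=O(\epsilon^{-5})$ such that the following holds for every signal and every planar walk-summable noise. Starting from any $K$ sensors, $\lceil K\log(2/\epsilon)\rceil$ best $b$-exchanges produce $K$ sensors with SNR at least $(1-\epsilon)s_K^\star$.

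*Proofs.* See Appendix E.

The method uses $M^{O(b)}$ evaluations of $s$. It does not need the graph, its embedding or the unobserved nodes.

## VI. Conclusions

For detection of a known signal, poor conditioning does not by itself make sensor selection hard. Matching the best $K$ sensors takes at most $(2\omega+6)K+6$ efficiently chosen sensors, and under the stated complexity assumptions the coefficient of $K$ is optimal within an additive constant. For planar walk-summable fields, the optimum can be approached without extra sensors.

The exact constants remain open. For walk-summable noise, under the same assumptions, the best coefficient lies between $2$ and $8$, and the best ratio at an even budget lies between $1-e^{-1/2}$ and $1/2$. We have not optimized the running times, and the results do not cover hypotheses with different covariances.

## Appendix A: Proofs of Lemma 1 and Theorem 1

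**Lemma 1.** Minimizing a pairwise quadratic form over one variable $y$ leaves a pairwise form. Indeed, the terms containing $y$ are $(p_ey+q_e)^2$, where $p_e\ne0$ and each $q_e$ is a multiple of one other variable. Lagrange's identity gives
$$\min_y\sum_e(p_ey+q_e)^2=\frac{\sum_{e<e'}(p_eq_{e'}-p_{e'}q_e)^2}{\sum_ep_e^2},$$
and each square on the right involves at most two variables.

Eliminating all variables outside $\mathcal O$ therefore shows that the minimum in the lemma equals $r_{\mathcal O}^THr_{\mathcal O}$, where $H=\sum_ea_ea_e^T$ is pairwise. Minimizing both sides of $\xi^TP\xi\le\tau\xi^TC^{-1}\xi$ over the same variables gives $H\preceq\tau C_{\mathcal O}^{-1}$. With $\gamma=\gamma(C,r)$,
$$r_{\mathcal O}^THr_{\mathcal O}=\sum_e(a_e^Tr_{\mathcal O})^2\le\gamma\sum_ea_e^TC_{\mathcal O}a_e=\gamma\operatorname{tr}(HC_{\mathcal O})\le\gamma\tau|\mathcal O|.\qquad\blacksquare$$

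**Theorem 1.** Let $\mathcal B$ be the complement of $\mathcal A$, which we may assume nonempty. Put $C=Q_{\mathcal B}^{-1}$ and $r=\theta_{\mathcal B}-\Sigma_{\mathcal B,\mathcal A}\Sigma_{\mathcal A}^{-1}\theta_{\mathcal A}$. Block inversion gives, for $\mathcal S\subseteq\mathcal B$,
$$s(\mathcal A\cup\mathcal S)-s(\mathcal A)=r_{\mathcal S}^TC_{\mathcal S}^{-1}r_{\mathcal S}=\min_{\xi_{\mathcal S}=r_{\mathcal S}}\xi^TC^{-1}\xi.$$
If $P$ attains (2), then $P_{\mathcal B}$ is pairwise and $C^{-1}\preceq P_{\mathcal B}\preceq\omega C^{-1}$. Lemma 1 applied to $\mathcal O\setminus\mathcal A$ proves (3). Taking $\mathcal O$ optimal, each greedy step closes at least a fraction $1/(\omega K)$ of the remaining gap to $s_K^\star$. $\blacksquare$

## Appendix B: Proofs of Propositions 1 and 2

**Proposition 1.** Let $|\mathcal O|\le K$ and let $P$ attain (2). If $\xi_{\mathcal O}=r_{\mathcal O}$, then $h+\xi$ agrees with $\theta$ on $\mathcal O$. By (1) and $Qh=Lr$,
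$$s(\mathcal O)\le h^TQh+2r^TL\xi+\xi^TQ\xi\le h^TQh+\frac1\tau r^TLr+\xi^T(P+\tau L)\xi.$$
The matrix $P+\tau L$ is positive definite and pairwise. Since $\tau\ge\omega$, it satisfies $P+\tau L\preceq\tau(Q+L)=\tau C^{-1}$. By Lemma 1, some admissible $\xi$ makes the last term at most $\tau K\gamma(C,r)$. Substituting $h^TQh=\bar s(L)-r^TLr$ proves (6). $\blacksquare$

**Proposition 2.** Put $G=Z^T\Sigma Z$ and $y=Z^T\theta$. Let $\ell_j$ be the eigenvalues of $G$, and let $\hat y_j$ be the coordinates of $y$ in a corresponding orthonormal eigenbasis. Then
$$\bar s(L)=\sum_j\frac{\hat y_j^2}{1+\ell_j},\qquad d(L)=\sum_j\frac{\ell_j}{1+\ell_j}.\tag{8}$$
For a set $\mathcal S$ of independent columns, put $\sigma(\mathcal S)=y_{\mathcal S}^TG_{\mathcal S}^{-1}y_{\mathcal S}$. This is the maximum of $F$ over their span, so it is at most the SNR of the union of their supports.

If $\operatorname{rank}Z<k$, take a basis of columns. Since $y$ lies in the range of $G$, its value is $\sum_{\ell_j>0}\hat y_j^2/\ell_j\ge\bar s(L)$.

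Otherwise, draw $k$ columns with probability proportional to $\det G_{\mathcal S}$. For independent columns,
$$\det(G_{\mathcal S})\,\sigma(\mathcal S)=\det\big((G+yy^T)_{\mathcal S}\big)-\det G_{\mathcal S},\tag{9}$$
and both determinants on the right vanish for dependent columns. The left side is the product that appears in the surrogate of [1]. We now sum it over all subsets of size $k$.

Let $E_k$ be the $k$th elementary symmetric polynomial, and let $\ell_{-j}$ omit $\ell_j$. The sum of the principal $k\times k$ minors is invariant under orthogonal conjugation. Evaluating the sum of (9) in the eigenbasis of $G$ gives
$$\mathbb E\,\sigma(\mathcal S)=\sum_j\hat y_j^2\,\frac{E_{k-1}(\ell_{-j})}{E_k(\ell)}.$$
The numbers $E_i(\ell_{-j})$, $i\ge0$, are proportional to the probabilities of a sum of independent Bernoulli variables with parameters $\ell_m/(1+\ell_m)$, $m\ne j$. Its mean is at most $d(L)\le k-1$. By Darroch's theorem [20], such a distribution is unimodal and each mode differs from the mean by less than one. Hence $E_k(\ell_{-j})\le E_{k-1}(\ell_{-j})$, and
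$$E_k(\ell)=\ell_jE_{k-1}(\ell_{-j})+E_k(\ell_{-j})\le(1+\ell_j)E_{k-1}(\ell_{-j}).$$
Together with (8), this yields $\mathbb E\,\sigma(\mathcal S)\ge\bar s(L)$.

We derandomize by conditional expectations, as in [18]. Suppose the columns in $\mathcal I$ have been included and those in $\mathcal U$ are undecided. The sum of $\det G_{\mathcal S}$ over admissible $k$-sets is the coefficient of $x^{|\mathcal I|+|\mathcal U|-k}$ in
$$\det\big(G_{\mathcal I\cup\mathcal U}+x\operatorname{diag}(\mathbf 1_{\mathcal U})\big).$$
The same holds for $G+yy^T$. By (9), each conditional expectation is computable in polynomial time. Decide the columns in turn, always taking a branch of positive probability that does not lower it. $\blacksquare$

## Appendix C: Proof of Theorem 2

Write $\gamma=\gamma(C,r)$ at iteration $t$. The chosen filter has $(z^Tr)^2=\alpha\gamma$. The only properties of $z$ that we use, besides its support, are
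$$z^TCz\le\beta\Big(N+\frac12\Big),\qquad \frac{(z^Tr)^2}{1+z^TCz}\ge\frac{\beta}{1-\beta}N\gamma.\tag{10}$$
The first is immediate. The second is equivalent to $\beta(N+\frac13)(N+1)\le\frac13$, and the left side of that inequality is at most $\frac16$.

**Progress in SNR.** Using $g=h$ in (5) for the matrix $L_{t-1}=L/(1-\beta)$ gives
$$\bar s(L_{t-1})\le\bar s(L)+\frac\beta{1-\beta}\,r^TLr.$$
The Sherman–Morrison formula gives $\bar s(L_t)=\bar s(L)+(z^Tr)^2/(1+z^TCz)$. Therefore
$$\bar s(L_t)-\bar s(L_{t-1})\ge\frac\beta{1-\beta}\big(N\gamma-r^TLr\big).\tag{11}$$
Take $\tau=\omega+1$. Then $\tau^2/(\tau-1)=\omega+2+1/\omega\le\omega+3$, so $\tau K\le(1-1/\tau)N$. Proposition 1 and $\bar s(L)\le\bar s(L_{t-1})$ imply
$$s_K^\star-\bar s(L_{t-1})\le\Big(1-\frac1\tau\Big)\big(N\gamma-r^TLr\big).\tag{12}$$
Let $\beta'=\frac\beta{1-\beta}\cdot\frac\tau{\tau-1}$, which lies in $[\beta,1)$. Combining (11) and (12),
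$$s_K^\star-\bar s(L_t)\le(1-\beta')\big(s_K^\star-\bar s(L_{t-1})\big).$$
Thus $\bar s(L_t)\ge(1-\epsilon)s_K^\star$ for every $t\ge T$.

**Control of the dimension.** Let $\Phi(L)=\log\det(Q+L)-\log\det Q\ge0$. Concavity of the log-determinant gives
$$\Phi\big((1-\beta)L_{t-1}\big)\le\Phi(L_{t-1})-\beta\,d(L_{t-1}).$$
Adding $zz^T$ increases $\Phi$ by $\log(1+z^TCz)\le\beta(N+\frac12)$. Continue the recursion, ignoring the stopping rule, for $T'=2(N+1)T$ steps. Since $\Phi(L_0)=0$ and $\Phi(L_{T'})\ge0$,
$$\sum_{t=0}^{T'-1}d(L_t)\le T'\Big(N+\frac12\Big)=(T'-T)(N+1).$$
Hence $d(L_t)\le N+1$ for some $t$ with $T\le t<T'$. The algorithm stops by then, and Proposition 2 returns at most $2(N+2)$ sensors with the claimed SNR.

**Finite precision.** Both inequalities in (10) hold with relative margin $\Omega(1/N)$. Perturb $z$ by a vector $\Delta$ supported on the same pair. Since $C\preceq\Sigma$, this changes $\sqrt{z^TCz}$ by at most $\|\Delta\|_\Sigma$ and $z^Tr$ by at most $\sqrt\gamma\,\|\Delta\|_\Sigma$. As $\alpha=\Theta(1/N)$, (10) survives whenever $\|\Delta\|_\Sigma\le c_0N^{-3/2}$, for a small absolute constant $c_0$.

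We can therefore round every $z$ to one fixed dyadic grid with polynomially many fractional bits. The magnitude of $z$ is also controlled, because $\Phi(L)\le t$ implies $C\succeq e^{-t}\Sigma$. Each $L_t$ is a sum of the matrices $zz^T$ weighted by powers of $1-\beta$, so it has polynomial bit length. The determinants in Proposition 2 are rational in these weights and require no square roots.

Finally, for rational input all values $s(\mathcal A)$ have numerators and denominators bounded by $2^B$, for a known $B$ polynomial in the input length. Distinct values differ by at least $2^{-2B}$. With $\epsilon=2^{-3B-1}$, the inequality $s(\mathcal A)\ge(1-\epsilon)s_K^\star$ forces $s(\mathcal A)\ge s_K^\star$. $\blacksquare$

## Appendix D: Proof of Theorem 3

Given $W$ and $K\ge2$, set
$$\theta=\mathbf 1,\qquad Q=I+(2w-1)W^2,\qquad P=w(I+W^2).$$
The matrix $W^2$ is nonnegative with unit row sums, so $P$ is diagonally dominant and hence pairwise. Since $0\preceq W^2\preceq I$, we have $Q\preceq P\preceq wQ$. Thus $\omega\le w$.

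**Yes case.** By Cauchy–Schwarz, $\mathbf 1_{\mathcal S}^TW^2\mathbf 1_{\mathcal S}\ge(1-2\eta)K$. Convexity of $x\mapsto1/(1+(2w-1)x)$ on $[0,1]$ gives $\Sigma\preceq(I-W^2)+I/(2w)$. Testing multiples of $\mathbf 1_{\mathcal S}$ in (1),
$$s_K^\star\ge\frac{K^2}{\mathbf 1_{\mathcal S}^T\Sigma\mathbf 1_{\mathcal S}}\ge\frac{2wK}{1+4w\eta}.\tag{13}$$

**No case.** For $m\ge1$, every set $\mathcal U$ of size at most $mK$ satisfies
$$\mathbf 1_{\mathcal U}^TW\mathbf 1_{\mathcal U}\le2m^2\eta K.\tag{14}$$
If $|\mathcal U|\le K$, enlarge it to size $K$. Otherwise, average the No condition over its $K$-subsets, each pair of elements being retained with probability at least $1/(2m^2)$.

Let $|\mathcal A|\le tK$ and $\zeta>0$. The entries of $W\mathbf 1_{\mathcal A}$ lie in $[0,1]$ and sum to $|\mathcal A|$. The set $\mathcal B$ where they exceed $\zeta$ thus has at most $tK/\zeta$ elements. Applying (14) to $\mathcal A\cup\mathcal B$ with $m=\lceil t+t/\zeta\rceil$,
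$$\|W\mathbf 1_{\mathcal A}\|^2\le\zeta tK+\mathbf 1_{\mathcal B}^TW\mathbf 1_{\mathcal A}\le(\zeta t+2m^2\eta)K.$$
Taking $g=\mathbf 1_{\mathcal A}$ in (1) yields
$$s(\mathcal A)\le\big[t+2w(\zeta t+2m^2\eta)\big]K.\tag{15}$$

Since $2wc>t$, we may choose $\zeta$ and then $\eta$ so that $c$ times the bound (13) exceeds the bound (15). Evaluating the SNR of the algorithm's output would then distinguish the two cases. $\blacksquare$

## Appendix E: Proofs of Lemma 2 and Theorem 4

**Lemma 2.** Rescaling coordinates preserves supports and the form of the statement. By [14] we may therefore write $P=\sum_ec_ea_ea_e^T$ with $c_e>0$. Here $a_e=\mathbf 1_{\{i\}}\pm\mathbf 1_{\{j\}}$ for an edge $ij$ of the planar graph, or $a_e=\mathbf 1_{\{i\}}$, which we draw as a short stub at $i$. Extend sensor vectors by zero to the unobserved nodes.

A *flow* $\varphi=(\varphi_e)$ has boundary $\partial\varphi=\sum_e\varphi_ea_e$ and energy $\mathcal E(\varphi)=\sum_e\varphi_e^2/c_e$. We have
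$$(\partial\varphi)^TP^{-1}\partial\varphi=\max_g\sum_e\big[2\varphi_ea_e^Tg-c_e(a_e^Tg)^2\big]\le\mathcal E(\varphi).\tag{16}$$
The flow $\varphi_e=c_ea_e^TP^{-1}u$ has boundary $u$ and energy exactly $\|u\|_\Sigma^2$.

First consider any integer flow $\varphi$ with boundary supported on $\mathcal T$. Replace each edge or stub $e$ by $|\varphi_e|$ parallel strands, each carrying the vector $\operatorname{sign}(\varphi_e)a_e$. A strand end at a vertex has the sign of the corresponding entry of this vector. At a vertex outside $\mathcal T$, these signs sum to zero. Repeatedly join two cyclically adjacent unmatched ends of opposite sign. This matches all ends at the vertex without crossings.

The strands now form curves that meet only at vertices of $\mathcal T$. Contributions cancel at every join, so the boundary of each curve is supported on its endpoints in $\mathcal T$. Discard the curves with no such endpoint. The simple graph $\Gamma$ on $\mathcal T$ that records which pairs of distinct vertices are joined by a curve is planar.

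The edges of an $n$-vertex planar graph can be partitioned into classes, each incident to at most $b_0$ vertices, so that the numbers of incident vertices sum to at most $n+O(n/\sqrt{b_0})$ [22, Lemma 1 and its proof]. Apply this to $\Gamma$ without its isolated vertices, and give each isolated vertex its own class. For a suitable $b_0=O(\delta^{-2})$, the resulting vertex sets $\mathcal T_k$ have the required sizes.

Assign each curve to a set $\mathcal T_k$ that contains its endpoints in $\mathcal T$. Let $\varphi^k$ be the flow carried by the curves assigned to $\mathcal T_k$. Then $\partial\varphi^k$ is supported on $\mathcal T_k$, and
$$\sum_k\partial\varphi^k=\partial\varphi,\qquad\sum_k|\varphi_e^k|\le|\varphi_e|\quad\text{for every }e.\tag{17}$$

Scaling extends this construction to rational flows. These are dense among the flows with boundary supported on $\mathcal T$, because that subspace is defined by integer equations. There are finitely many possible families $(\mathcal T_k)$, so a convergent subsequence gives (17) for every real flow in the subspace.

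Apply this to the flow with boundary $u$ and energy $\|u\|_\Sigma^2$, and put $v_k=\partial\varphi^k$. For disjoint groups, (17) gives $\sum_{\mathcal G}(\sum_{k\in\mathcal G}\varphi_e^k)^2\le\varphi_e^2$. Now (7) follows from (16). $\blacksquare$

**Theorem 4.** Put $\delta=\epsilon/10$. Let $b_0$ be given by Lemma 2 with accuracy $\delta/4$, and let $b=\lceil25b_0^2/\delta\rceil$. If $K\le b$, one exchange reaches the optimum, so assume $K>b$. In a decomposition from Lemma 2, call a sensor *private* if it belongs to exactly one $\mathcal T_k$.

*A slightly smaller comparison set.* Apply Lemma 2 to an optimal set of size $K$ and its matched filter $f^\star$. At least $(1-\delta/4)K$ sensors are private. Since $b_0\le\delta K$, we can greedily form at least $1/(4\delta)$ disjoint groups, each containing between $\delta K$ and $2\delta K$ private sensors. By (7), one group has $\|v_{\mathcal G}\|_\Sigma^2\le4\delta s_K^\star$.

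The filter $f^\star-v_{\mathcal G}$ vanishes on the private sensors of that group. Also, $F(f^\star-v_{\mathcal G})=s_K^\star-\|v_{\mathcal G}\|_\Sigma^2$, because $\theta-\Sigma f^\star$ vanishes on the optimal set. Hence there is a set $\mathcal O$ with
$$|\mathcal O|\le(1-\delta)K,\qquad s(\mathcal O)\ge(1-4\delta)s_K^\star.$$

*Feasible exchanges.* Let $|\mathcal A|=K$, and let $f$ and $f'$ be the matched filters of $\mathcal A$ and $\mathcal O$. Apply Lemma 2 to $u=f'-f$ and $\mathcal T=\mathcal A\cup\mathcal O$. There are at most $3K$ parts. Define
$$m_k=|\mathcal T_k\setminus\mathcal A|-\big|\{i\in\mathcal T_k\cap(\mathcal A\setminus\mathcal O):i\text{ is private}\}\big|.$$
Then $|m_k|\le b_0$ and
$$\sum_km_k\le|\mathcal O|-K+\frac\delta4|\mathcal T|\le-\frac{\delta K}2.$$

Let $J=\lfloor\delta K/(4b_0)\rfloor\ge1$. Pad the list $(m_k)$ with zeros to the next multiple of $J$, sort it, and deal it cyclically into $J$ groups. The group sums differ by at most $2b_0$ and their average is at most $-2b_0$. Thus every group sum is nonpositive. Each group has at most $\lceil3K/J\rceil\le25b_0/\delta$ parts, and so involves at most $b$ sensors.

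The filter $f+v_{\mathcal G}$ vanishes at every private sensor of its group that lies in $\mathcal A\setminus\mathcal O$. Its support therefore has at most $K+\sum_{k\in\mathcal G}m_k\le K$ elements, of which at most $b$ lie outside $\mathcal A$. After padding with sensors of $\mathcal A$, this support is reachable by one $b$-exchange.

*Progress.* By (7),
$$\sum_{\mathcal G}\big[F(f+v_{\mathcal G})-F(f)\big]=2(\theta-\Sigma f)^Tu-\sum_{\mathcal G}\|v_{\mathcal G}\|_\Sigma^2\ge F(f+u)-F(f)=s(\mathcal O)-s(\mathcal A).$$
There are $J\le K$ groups, so the best exchange closes at least a fraction $1/K$ of any positive gap to $s(\mathcal O)$. After $\lceil K\log(2/\epsilon)\rceil$ exchanges, the SNR is at least $(1-\epsilon/2)(1-4\delta)s_K^\star\ge(1-\epsilon)s_K^\star$. $\blacksquare$
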